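# On predicting Cournot adjustment in oligopolistic market models with concave cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study best-reply adjustment in the Nash–Cournot model with one commodity, a linear price and increasing concave costs having two linear pieces. We prove that, for data written in binary, predicting the equilibrium at which the process stops is PSPACE-complete. This holds when the moving firm is drawn uniformly at random (under the promise that one answer has probability at least 2/3), for the cyclic and least-index orders and, with firm-specific price slopes, for the largest-gain order. Up to exchanging identical firms, the hard markets have only two equilibria, both known in advance. Under the exponential time hypothesis, a pass through all 2ⁿ subboxes of the Muu–Nguyen–Quy decomposition is optimal for prediction, up to a constant factor in the exponent.

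**Keywords** Nash–Cournot model · Concave cost · Best-reply dynamics · Equilibrium selection · Lower bound · PSPACE-completeness

## 1 Introduction

Economies of scale make production costs concave, and a Cournot market with such costs may have several equilibria. With linear prices an equilibrium exists [14], because the game has a weighted potential [12,17]. Convergence of best replies in finite games of this kind is studied in [10]. Which equilibrium appears depends on the order in which the firms revise their outputs.

Muu, Nguyen and Quy [13] treat piecewise-linear concave costs by cutting the strategy set into subboxes and testing one candidate in each. For $n$ firms with two cost pieces there are $2^n$ subboxes. The method returns an arbitrary equilibrium, and it makes no further use of the best replies computed in a failed test. This suggests two improvements. One could let these replies choose the next subbox, and one could look for a fast way to compute the equilibrium that the firms themselves would reach.

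We prove that both improvements fail in the worst case for the usual orders of revision. Predicting the equilibrium reached is PSPACE-complete for the uniformly random order (as a bounded-error promise problem) and for the cyclic and least-index orders, even with a common price. The same holds for the largest-gain order with the firm-specific prices of [13]. The hardness for the random order survives any bounded adaptive bias, and it holds from almost every starting vertex. As a by-product, the process visits $2^{\Omega(n)}$ subboxes. Our examples need exponentially large numbers, and finding *some* equilibrium in them is easy.

The closest results known to us are the PSPACE-completeness theorems for local search from a given start [15,16] and their counterparts for congestion games [4]. They encode a circuit in the pattern of interactions. Recent exponential bounds such as [9] also rely on a designed interaction graph. Here no such pattern is available, since the firms interact through a single number and may move in random order. By contrast, random best replies stop in quadratic expected time for weighted jobs on identical machines [3] and in the congestion games on trees and circles of [1]. Work on computing Cournot equilibria, such as [2,7], addresses the different task of finding one. From [5] we take the source problem and the idea of keeping a stack in one number. Steering a random rule by duplication is a known device for pivoting rules (see e.g. [6]).

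Section 2 defines the markets and the process. Section 3 builds a market that evaluates a quantified subset-sum formula. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2 The model and the adjustment process

In the model of [13], firm $i$ chooses $x_i$ in an interval $U_i$ and earns

$$f_i(x)=x_i(\alpha_i-\beta_i\sigma)-h_i(x_i),\qquad \sigma=\sum_{j=1}^n x_j, \tag{2.1}$$

where $h_i$ is increasing, piecewise linear and concave. The *gain* $g_i(x)$ is the largest increase of $f_i$ obtainable by changing $x_i$ alone. Equilibria are the zeros of the merit function $\theta=-\sum_i g_i$. The breakpoints of the costs divide $U=\prod_i U_i$ into subboxes $I$. The algorithm of [13] takes them in an unspecified order, computes the equilibrium $x^I$ of the game restricted to $I$, and evaluates $\theta(x^I)$.

We use a special family of such models. Give each firm an integer *size* $w_i\ge1$, an integer *threshold* $t_i\ge0$ and an integer slope $\beta_i\ge1$. Put

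$$\alpha=2+2\sum_j(1+w_j+t_j),\qquad \xi_i=(1+w_i)(\alpha-2)-w_i\left(n+w_i+t_i-\tfrac12\right),$$

$$U_i=[1,1+w_i],\qquad \alpha_i=\beta_i\alpha,\qquad h_i(x_i)=\beta_i\min\{(\alpha-1)x_i,\ x_i+\xi_i\}. \tag{2.2}$$

We call this an *entry market*. Since $0<n+w_i+t_i-\frac12<\alpha-2$, the breakpoint $\xi_i/(\alpha-2)$ is interior to $U_i$. Prices are positive on $U$, and the cost assumptions (3.5a), (3.5b) of [13] hold. Unless stated otherwise all $\beta_i=1$, so there is a common price $\alpha-\sigma$.

At a vertex of $U$, firm $i$ is *in* if $x_i=1+w_i$ and *out* if $x_i=1$. The *load* $Q=\sigma-n$ is the total size of the firms that are in. Firm $i$ *sees* the load of the others, $q_i=Q-(x_i-1)$.

**Lemma 2.1** *In an entry market:*

(i) *Every equilibrium is a vertex of $U$, and $x^I$ is the vertex of $U$ contained in $I$.*

(ii) *At a vertex, the unique best reply of firm $i$ is to be in if $q_i<t_i$, and out otherwise.*

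(iii) *A sequence of best-reply switches starting at a vertex never repeats a vertex.*

*Proof* The derivative of $f_i/\beta_i$ in $x_i$ is $1-\sigma-x_i<0$ on the first piece and $\alpha-1-\sigma-x_i>0$ on the second. This gives (i) and shows that best replies are endpoints. By substitution, the profit when in minus the profit when out is

$$\beta_iw_i\left(t_i-\tfrac12-q_i\right), \tag{2.3}$$

which gives (ii). Let $S$ be the set of firms that are in. By (2.3), every switch increases

$$P(S)=\sum_{i\in S}w_i\left(t_i-\tfrac12\right)-\sum_{i,j\in S,\ i<j}w_iw_j$$

by at least $1/2$. This gives (iii). □

A firm is *dissatisfied* if it is not playing its best reply. The *adjustment process* starts at a vertex and switches one dissatisfied firm at a time until none remains. It makes fewer than $2^n$ moves. We consider four rules for choosing the mover.

- **Balanced rules.** For $\rho\ge1$, a rule is *$\rho$-balanced* if, given the past, the probabilities of any two dissatisfied firms have ratio at most $\rho$. These probabilities may depend on the data and the whole history. The case $\rho=1$ is the *uniform rule*.
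- **Cyclic rule.** A pointer runs through $1,\dots,n,1,\dots$, and each dissatisfied firm it meets moves.
- **Least-index rule.** The dissatisfied firm with the smallest index moves.
- **Largest-gain rule.** The firm with the largest term $g_i$ in the merit function moves, with ties broken by index.

## 3 A market that evaluates a subset-sum game

Our reduction starts from the following result.

**Theorem 3.1** ([18]; [5, Lemma 2]) *Given an even $L$ and nonnegative integers $T$ and $v_k^0,v_k^1$ $(1\le k\le L)$ in binary, it is PSPACE-complete to decide whether*

$$\exists y_L\,\forall y_{L-1}\cdots\exists y_2\,\forall y_1:\quad \sum_{k=1}^L v_k^{y_k}=T\qquad(y_k\in\{0,1\}). \tag{3.1}$$

The prefix used in [5] takes this form after adding the pair $(0,0)$ at both ends. Let $\Psi_0(\delta)$ be the statement $\delta=T$, and define

$$\Psi_k(\delta)=\neg\left(\Psi_{k-1}(\delta+v_k^0)\wedge\Psi_{k-1}(\delta+v_k^1)\right).$$

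Then (3.1) is $\Psi_L(0)$.

The firms are arranged in levels, and level $k$ will evaluate $\Psi_k$. Its *counters* record the answers received from level $k-1$. A *selector* reads the counters and raises the load to the range in which level $k-1$ works. *Sweepers* cause a brief overshoot that clears level $k-1$ for reuse. A *flag* holds the result until level $k+1$ reads it.

Fix integers $K,R\ge20$ and put

$$H=5K^2,\quad N=\sum_{e=1}^{23}K^e,\quad M=100HNR,\quad V=T+\sum_k\max\{v_k^0,v_k^1\},$$

$$E_k=(V+1)M^k,\qquad u_k=\frac{E_k}{2R},\qquad b_k=10H\sum_{m=k+1}^{L}E_m .$$

Thus $b_L=0$ and $b_{k-1}=b_k+10HE_k$.

Selectors have *types* $s=4j+l\in\{0,\dots,18\}$, where $0\le l\le3$. A type is *true* if $l=3$, *false* if $j=4$, and *open* otherwise. There are twelve open types, all at most 14. Each level $k=1,\dots,L$ consists of the following firms.

| Firms | Number | Size | Threshold |
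|---|---|---|---|
| sweepers | $R$ | $u_k$ | $b_k+HE_k$ |
| selectors of open type $s$ | $K^{23-s}$ | $(10H-s)E_k+v_k^{\,j\bmod 2}$ | $b_k+(s+1)E_k$ |
| selectors of true type $s$ | $K^{23-s}$ | $HE_k$ | $b_k+(s+1)E_k$ |
| selectors of false type $s$ | $K^{23-s}$ | $2HE_k$ | $b_k+(s+1)E_k$ |
| true flags | $K^4$ | $3HE_k$ | $b_k+2HE_k$ |
| false flags | $K^3$ | $6HE_k$ | $b_k+3HE_k$ |
| true counters | $K^2$ | $4E_k$ | $b_{k-1}+6HE_{k-1}$ |
| false counters | $K$ | $E_k$ | $b_{k-1}+9HE_{k-1}$ |

Level $0$ has only flags, as in the table, and selectors of types $0,1,2$. These types are declared false, true and false, with the corresponding numbers and sizes. Their thresholds are $b_0+T$, $b_0+T+1$ and $b_0+E_0$.

Level $L+1$ has only counters, as in the table, and $RL$ sweepers of size $u_{L+1}$ and threshold $0$.

Firms other than sweepers are called *main* firms. Each level has at most $N$ of them.

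A level $m\le L$ has total size at most $12HNE_m$, and all thresholds are at most $b_0+10HE_0$. By the choice of $M$, for $1\le k\le L+1$,

$$V+(\text{total size of the levels below }k)<E_k/2, \tag{3.2}$$

$$\text{every threshold in the market is at most } b_{k-1}+u_k. \tag{3.3}$$

For $0\le k\le L$, a vertex is a *$k$-frame* if:

- no firm of level $L+1$ is in;
- at each level $m$ with $k<m\le L$, the firms that are in are exactly one open selector, of some type $s_m$, and counters of total size $s_mE_m$.

Nothing is assumed about the levels $0,\dots,k$. The levels above $k$ then contribute $b_k+\delta$ to the load. Here $\delta$, the *offset*, is the sum of the $v$-terms of their selectors.

We repeatedly use the following bound. It follows from (3.2) if $k\ge1$, and from $V<E_0$ if $k=0$.

(∗) In a $k$-frame, the offset, the $v$-term of one selector of level $k$, the sweepers of level $k$ and all lower levels together contribute less than $E_k$. With all counters of level $k$ added, they contribute less than $HE_k$.

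**Lemma 3.1** *In a $k$-frame, every dissatisfied firm above level $k$ is a counter of level $k+1$ that is out.*

*Proof* Let $k<m\le L$. By (3.2), $b_{m-1}\le Q<b_{m-1}+E_m/2$. The selector of level $m$ that is in sees less than $b_m+(s_m+1)E_m$, and the counters that are in see less than $b_{m-1}$. So they are satisfied. The other selectors, the flags and the sweepers of level $m$ are out and have thresholds below $b_{m-1}$, so they are satisfied too.

Counters of a level $m$ with $k+2\le m\le L+1$ have thresholds below $b_{m-2}\le b_k\le Q$, so they do not enter. Sweepers of level $L+1$ never enter. □

**Lemma 3.2** *No frame is an equilibrium. The equilibria are exactly the vertices at which one counter of level $L+1$ is in and all other firms are out.*

*Proof* Suppose some $k$-frame is an equilibrium, with $k$ minimal. At most 14 counters of level $k+1$ are in, so a false one is out. Hence $Q\ge b_k+9HE_k$.

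By the table, a selector of level $k$ wants to be out when another selector or a flag of that level is in. A flag wants to be out when another flag is in. So at most one selector or flag of level $k$ is in. Unless an open selector is in, (∗) gives $Q<b_k+7HE_k$, a contradiction.

Thus $k\ge1$ and an open selector of some type $s$ is in. Let $s'E_k$ be the total size of the counters of level $k$ that are in. The selector is satisfied, so $s'\le s$. A false counter of level $k$ is therefore out, which forces $Q\ge b_{k-1}$. By (∗), $Q<b_{k-1}+(s'-s+1)E_k$, so $s'=s$. Every sweeper of level $k$ now sees at least $b_{k-1}$ and is out. The vertex is a $(k-1)$-frame, contrary to minimality.

At an equilibrium the sweepers of level $L+1$ are out. Since it is not an $L$-frame, a counter of level $L+1$ is in. By (3.3) all other firms are out. Conversely, each such vertex is an equilibrium. □

A *$k$-call* is a part of the process that starts at a $k$-frame and ends with the first move above level $k$. By Lemmas 2.1, 3.1 and 3.2, this move occurs under every rule and is the entry of a counter of level $k+1$. The label of that counter, true or false, is the *answer*. The answer is *correct* if it equals $\Psi_k(\delta)$. A call is *clean* if all main firms of level $k$ are out at its start.

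We now follow a clean call. Its course depends on four requirements (a)–(d) on the order of moves. Firms belong to level $k$ unless stated otherwise, and the load estimates come from (∗).

**Phase A (selection at position $s$).** No selector or flag is in. If $k\ge1$, exactly $j$ true and $l$ false counters are in, where $s=4j+l$. Then $b_k+sE_k\le Q<b_k+(s+1)E_k$, and the call starts here with $s=0$. If $k=0$, put $s=0,1,2$ according as $\delta<T$, $\delta=T$, $\delta>T$.

Until a main firm of level $k$ or higher moves, all sweepers want to be in. During this time the dissatisfied main firms of these levels are the selectors of types at least $s$, the flags, and the counters of levels $k$ and $k+1$ that are out.

> (a) The first of these main firms to move is a selector of type $s$. If $s$ is open, some sweeper is in at that moment.

We go to Phase B if $s$ is open, and to Phase E otherwise.

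**Phase B (sweeping).** While a sweeper is in, the levels from $k$ upward contribute at least $b_{k-1}+u_k$. By (3.3), no firm enters and all firms of lower levels want to be out. The sweepers see at least $b_{k-1}$ and also want to be out. The selector is satisfied. So are the counters that are in, since they see less than $b_{k-1}$. When the last sweeper leaves, we have a $(k-1)$-frame with offset $\delta+v_k^{\,j\bmod2}$.

> (b) All main firms of level $k-1$ are out by then.

**Phase C (subcall).** A clean $(k-1)$-call takes place. Whatever happens inside it, its only effect on the levels from $k$ upward is the entry of one counter of level $k$.

**Phase D (release).** While the selector is in and the counters total at least $(s+1)E_k$, the selector is dissatisfied and, by (3.3), no firm enters. The new counter stays satisfied, because the load it sees can only fall. The same holds for identical counters that are in.

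If the new counter is false, the true counters that are in see less than $b_{k-1}$ and stay. If it is true, false counters may leave, but the total remains at least $4(j+1)E_k>(s+1)E_k$. In both cases the selector eventually leaves. Phase A then resumes at a larger position:

$$(j,l)\to(j,l+1)\ \text{ after “false”},\qquad (j,l)\to(j+1,l'),\ l'\le l,\ \text{ after “true”}. \tag{3.4}$$

**Phase E (flag).** After a true selector enters, $HE_k\le Q-b_k<2HE_k$, and both kinds of flag want to be in. After a false selector enters, $2HE_k\le Q-b_k<3HE_k$, and only false flags do. Until a main firm of level $k$ or higher moves, the only other dissatisfied main firms of these levels are the counters of levels $k$ and $k+1$ that are out.

> (c) The first of these main firms to move is a flag with the selector's label.

**Phase F (report).** No further selector or flag can enter. By (∗), the flag stays satisfied whatever the selector, counters, sweepers and lower levels do.

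With a false flag, $6HE_k\le Q-b_k<9HE_k$, so the answer must be “false”. With a true flag, $Q-b_k<5HE_k$, so all counters of level $k+1$ want to be in until the call ends.

> (d) If the flag is true, the counter of level $k+1$ that enters is true.

A clean call is *regular* if (a)–(d) hold whenever they arise in it. Its subcalls need not be regular.

**Lemma 3.3** *A regular $0$-call answers correctly. For $k\ge1$, a regular $k$-call has between 3 and 12 subcalls. It answers correctly if at most one subcall answers incorrectly.*

*Proof* The answer is the label of the last position, which settles $k=0$. For $k\ge1$ the positions increase, so there are at most 12 subcalls. By (3.4), reaching $l=3$ takes at least three false answers, and reaching $j=4$ takes four true answers.

Suppose both statements $\Psi_{k-1}(\delta+v_k^y)$ are true. Then at most one answer is false, so the call ends with $j=4$ and answers “false”, correctly. Suppose instead that the statement fails for some $y\in\{0,1\}$. Reaching $j=4$ would require incorrect answers at both $j=y$ and $j=y+2$. So the call ends with $l=3$ and answers “true”, correctly. □

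## 4 Lower bounds for piecewise-linear concave cost models

Call a clean $k$-call *good* if it answers correctly and contains at least $2^k$ moves. A random rule may violate (a)–(d) many times in an exponentially long run. The next lemma shows that these errors do not accumulate.

**Lemma 4.1** *Let $\rho\ge1$ and $0<\varepsilon\le1/132$. There are $K,R$, depending only on $\rho$ and $\varepsilon$, with the following property. Under any $\rho$-balanced rule, a clean call is good with probability at least $1-\varepsilon$, conditionally on any history up to its start.*

*Proof* Take $K\ge140\rho/\varepsilon$. Choose $r$, and then $R\ge\max\{4r,20\}$, so that

$$2N\prod_{m=1}^r\frac{\rho m}{\rho m+1}\le\frac1K,\qquad \frac{2\rho Nr}{R-r}\le\frac1K. \tag{4.1}$$

This is possible because the product tends to zero as $r\to\infty$.

Let $G\neq\emptyset$ and $B$ be disjoint sets of firms. Suppose all firms of $G$ stay dissatisfied until a firm of $G\cup B$ moves. At each step until then, the probability of choosing from $B$ is at most $\rho|B|/|G|$ times that of choosing from $G$. Summing over the steps gives

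$$\Pr(B\text{ moves before }G)\le\frac{\rho|B|}{\rho|B|+|G|}. \tag{4.2}$$

In the first part of (a), and in (c) and (d), let $G$ be the desired firms and $B$ their competitors. The table gives $|B|/|G|\le3/K$. For (d) we use that at most three true counters of level $k+1$ are already in. Each of these requirements thus fails with probability at most $3\rho/K$.

Consider Phase A at an open position. While fewer than $r$ sweepers are in, apply (4.2) with $G$ the sweepers that are out and $B$ the main firms of levels $k$ and $k+1$. At most $r$ applications are needed. By (4.1), the phase ends with fewer than $r$ sweepers in with probability at most $1/K$.

Suppose Phase B starts with at least $r$ sweepers in. Fix a main firm of level $k-1$ that is in. While it remains in and $m$ sweepers remain, (4.2) bounds the probability that a sweeper leaves before it by $\rho m/(\rho m+1)$. Multiplying these bounds and summing over the main firms, we see from (4.1) that (b) fails with probability at most $1/K$.

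Up to the first failure, Phase A occurs at most 13 times and Phase B at most 12 times. So the call is irregular with probability at most

$$(15\cdot3\rho+24)/K\le\varepsilon/2.$$

We finish by induction on $k$. A regular $0$-call is good. For $k\ge1$, consider the subcalls begun before any requirement has failed. There are at most 12, and each fails to be good with conditional probability at most $\varepsilon$. The probability that two of them fail is at most $66\varepsilon^2\le\varepsilon/2$. If the call is regular and at most one subcall fails, then by Lemma 3.3 it answers correctly and has at least two good subcalls. So it is good. □

**Lemma 4.2** *For each of the least-index and cyclic rules, the firms can be numbered so that the $L$-call starting with all firms out is good. The same holds for the largest-gain rule with suitable slopes $\beta_i$ of polynomial bit length.*

*Proof* By Lemma 3.3 it suffices to make this call and all nested calls regular. In every numbering the sweepers of level $L+1$ come last.

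*Least index.* List the levels in the order $0,1,\dots,L+1$. Within a level list the sweepers, the selectors by increasing type, the true flags, the false flags, the true counters and the false counters. Each of (a)–(d) then asks only that a dissatisfied firm move before firms of larger index.

*Largest gain.* Use the same numbering and put $\beta_i=(2\alpha^2)^{n-i}$. Best replies are unchanged. By (2.3), the gain of a dissatisfied firm lies in $[\beta_i/2,\ \beta_i\alpha^2)$. So this rule coincides with the least-index rule.

*Cyclic.* Begin the list with blocks $L,L-1,\dots,0$. Block $k$ contains the selectors of level $k$ by increasing type, then its true flags, then its false flags. For $k\ge1$, insert the sweepers of level $k$ into the block so that one of them, $z_{k,s}$, immediately precedes the selectors of each type $s$. After the blocks list all counters, with true before false in each level.

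We claim that whenever Phase A starts at level $k$ and position $s$, the pointer is at or before $z_{k,s}$ in the list. For $k=0$ we claim that it is at or before the start of block $0$. This holds initially.

Assume it holds at the start of some Phase A. The pointer reaches the first selector of type $s$ before any other dissatisfied main firm, and for $k\ge1$ it leaves $z_{k,s}$ in. This gives (a).

If $s$ is open, the pointer passes all remaining firms before returning to $z_{k,s}$, which gives (b). The subcall starts with the pointer in block $k$, ahead of block $k-1$. Phase D ends with the pointer just after a selector of type $s$, and the next position exceeds $s$. So the claim persists.

If $s$ is not open, the pointer next meets the true flags and the false flags of level $k$, and only later the counters. This gives (c) and (d). □

**Theorem 4.1** *Fix $\rho\ge1$ and $\varepsilon>0$. There are a constant $c>0$ and a polynomial-time algorithm that turns a formula (3.1) into an entry market with a common price and $n\le L/c$ firms, with the following properties.*

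(i) *Up to exchanging identical firms there are exactly two equilibria, labelled true and false. Their total outputs are $n+4E_{L+1}$ and $n+E_{L+1}$.*

(ii) *Start with all firms out, or at any vertex outside a fixed set containing at most a fraction $2^{-cn}$ of the vertices. Under every $\rho$-balanced rule, with probability at least $1-\varepsilon$, the process makes at least $2^{cn}$ moves and stops at an equilibrium whose label is the truth value of (3.1).*

(iii) *The conclusion of (ii) holds with certainty for the cyclic and least-index rules after a suitable numbering. It also holds with certainty for the largest-gain rule after a suitable numbering and choice of slopes $\beta_i$.*

*Proof* Take $K,r,R$ from Lemma 4.1 for the error $\min\{\varepsilon/2,1/132\}$. Then $n=O(L)$, and all data have polynomial bit length. Choose $c$ so that $cn\le L$. Part (i) is Lemma 3.2.

With all firms out, the process begins with a clean $L$-call of offset $0$. After the counter ending this call enters, (3.3) shows that all other firms want to be out. The counter stays satisfied, so its label is that of the final equilibrium. Lemmas 4.1 and 4.2 now give (ii) and (iii) for this start.

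Next let at least $r$ sweepers of level $L+1$ be in initially. Since $r\le RL/4$, Hoeffding's inequality shows that this excludes at most a fraction $e^{-RL/8}\le2^{-cn}$ of the vertices. While one of these sweepers is in, every firm wants to be out.

For a balanced rule, apply the estimate for Phase B to the at most $2N$ main firms of levels $L$ and $L+1$. With probability at least $1-1/K\ge1-\varepsilon/2$, they are all out when the last sweeper leaves. A clean $L$-call then starts. For the other rules these sweepers are numbered last, so the process reaches the vertex with all firms out, and the cyclic pointer returns to firm 1. □

The *prediction problem* for a rule is the following. Given an entry market and an integer $\tau$, decide whether the process started with all firms out ends with $\sigma\ge\tau$. For the uniform rule it is promised that this event has probability at least $2/3$ or at most $1/3$, and we must decide which.

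**Theorem 4.2** *With data in binary, the prediction problem is PSPACE-complete for the uniform, cyclic and least-index rules with a common price, and for the largest-gain rule with firm-specific slopes. In each case it can be solved in time $2^n$ times a polynomial in the input length. Under the exponential time hypothesis, the factor $2^n$ cannot be replaced by $2^{o(n)}$.*

*Proof* Hardness follows from Theorem 4.1 with $\rho=1$, $\varepsilon=1/3$ and $\tau=n+2E_{L+1}$.

A deterministic rule can be simulated in polynomial space, and also within the stated time. For the uniform rule, let $A$ be the transition matrix on the vertices, with equilibria absorbing. The final distribution is a row of $A^{2^n}$. Compute its entries recursively by $n$ squarings, rounding down to $2n+10$ binary places. This takes polynomial space. In the maximum row-sum norm, each squaring at most doubles the error and adds at most $2^{-n-10}$. The final error is therefore below $1/100$. For the time bound, sort the vertices by $P$ and compute the absorption probabilities backwards with the same precision.

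Finally, the standard reduction takes a 3-CNF formula with $m$ clauses to a subset-sum instance with $O(m)$ numbers. This is a case of (3.1) with $L=O(m)$ and all universal pairs equal to $(0,0)$. The resulting market has $O(m)$ firms. The exponential time hypothesis excludes deciding such formulas in time $2^{o(m)}$ [8]. □

## 5 Consequences and remarks

*Remark 5.1* By Lemma 2.1, the adjustment process is the algorithm of [13] with a particular choice of subboxes. After each failed test, one dissatisfied firm passes to the cost piece containing its best reply. Theorem 4.1 shows that this algorithm can need $2^{\Omega(n)}$ iterations under each of the four rules. The constant $c$ given by our proof is very small, and we have not tried to optimize it.

*Remark 5.2* The bound cannot extend to all rules. Start with all firms out, and offer entry once to each firm in nonincreasing order of $t_i+w_i$, in the spirit of [14]. The load only grows, so firms that decline remain satisfied. If $j$ is the last entrant, then finally $Q<t_j+w_j\le t_i+w_i$ for every entrant $i$. An equilibrium is thus reached in at most $n$ moves. Large numbers are also necessary: since $|P|\le\alpha^2$, every run has at most $4\alpha^2$ moves.

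*Remark 5.3* Regard firm $i$ as a job of weight $w_i$ choosing between two identical machines. Let it pay the load of its machine, plus the constant $\sum_jw_j-w_i-2t_i+1$ on the first machine. Its best replies are then those of Lemma 2.1. Our results for the balanced, cyclic and least-index rules therefore hold for weighted congestion games with player-specific constants [11] on two links. Without the constants, the uniform rule needs only $O(n^2)$ expected moves [3].

We do not know the complexity of prediction for the largest-gain rule when all firms face the same price.

## References

1. Ackermann, H., Röglin, H.: On the convergence time of the best response dynamics in player-specific congestion games. arXiv:0805.1130 (2008)
2. Bigi, G., Passacantando, M.: Differentiated oligopolistic markets with concave cost functions via Ky Fan inequalities. Decis. Econ. Finance **40**, 63–79 (2017)
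3. Even-Dar, E., Kesselman, A., Mansour, Y.: Convergence time to Nash equilibrium in load balancing. ACM Trans. Algorithms **3**, Article 32 (2007)
4. Fabrikant, A., Papadimitriou, C., Talwar, K.: The complexity of pure Nash equilibria. In: Proc. 36th STOC, pp. 604–612 (2004)
5. Fearnley, J., Jurdziński, M.: Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109 (2013)
6. Friedmann, O., Hansen, T.D., Zwick, U.: Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv:1410.7530 (2014)
7. Hajiaghayi, M., Mahdavi, M.: Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931 (2026)
8. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
9. Kaznatcheev, A., Volgering, W.: All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156 (2026)
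10. Kukushkin, N.S.: Best response dynamics in finite games with additive aggregation. Games Econ. Behav. **48**, 94–110 (2004)
11. Mavronicolas, M., Milchtaich, I., Monien, B., Tiemann, K.: Congestion games with player-specific constants. In: Proc. 32nd MFCS, pp. 633–644 (2007)
12. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. **14**, 124–143 (1996)
13. Muu, L.D., Nguyen, V.H., Quy, N.V.: On Nash–Cournot oligopolistic market equilibrium models with concave cost functions. J. Glob. Optim. **41**, 351–364 (2008)
14. Novshek, W.: On the existence of Cournot equilibrium. Rev. Econ. Stud. **52**, 85–98 (1985)
15. Papadimitriou, C.H., Schäffer, A.A., Yannakakis, M.: On the complexity of local search. In: Proc. 22nd STOC, pp. 438–445 (1990)
16. Schäffer, A.A., Yannakakis, M.: Simple local search problems that are hard to solve. SIAM J. Comput. **20**, 56–87 (1991)
17. Slade, M.E.: What does an oligopoly maximize? J. Ind. Econ. **42**, 45–61 (1994)
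18. Travers, S.: The complexity of membership problems for circuits over sets of integers. Theor. Comput. Sci. **369**, 211–229 (2006)
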